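\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\KL}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Nonparametric Pricing with Customer Covariates:\\ A Short Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that personalizes prices without knowing demand must learn from the
customers it serves. For this problem, \citet{CG} designed the Adaptive Binning
and Exploration (ABE) algorithm. They showed that its regret over $T$ periods
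with $d$ covariates is $O(\log(T)^2T^{(2+d)/(4+d)})$, and that the exponent is
optimal. We give short, self-contained proofs of both theorems, keeping their
algorithm, their parameters and their hard instances. The upper bound follows
the optimal price of one customer instead of the optimal prices of groups of
customers. It takes one lemma and a count, and it needs neither Lipschitz
continuity of the revenue nor any assumption on aggregated revenues. The lower
bound takes one application of Pinsker's inequality. A few more lines show that
a different choice of parameters removes the logarithmic factor.
\end{abstract}

\section{Introduction}
An online seller often sees some characteristics of a customer, called
\emph{covariates}, before quoting a price. When the effect of covariates and
price on demand is unknown, each quote is both a source of revenue and an
experiment. Without a parametric model, the experiment is informative only about
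similar customers. The seller therefore has to pool customers into groups and
learn a price for each group.

The ABE algorithm of \citet{CG} pools customers into cubes, or \emph{bins}, and
attaches an interval of candidate prices to each bin. As data accumulate, it
halves the bins and the intervals together. Its regret is
$O(\log(T)^2T^{(2+d)/(4+d)})$, and no policy attains a smaller exponent.

The original analysis asks whether the interval of a bin $B$ contains the price
$p^*(B)$ that is best on average over $B$. This target creates three
difficulties. It is the maximizer of an averaged revenue function, whose shape
has to be assumed. It moves at every split, so the targets of a parent and a
child have to be compared. Finally, regret is measured against a different
price, the optimal price $p^*(x)$ of the individual customer $x$, so the two
have to be compared as well.

In this paper we fix $x$ and ask whether the intervals contain $p^*(x)$. This
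target never moves. The reason it can be tracked is that a candidate price near
$p^*(x)$ earns more than a distant candidate from \emph{every} customer in the
bin of $x$. The advantage survives averaging, whatever the averaged function
looks like, and all three difficulties disappear. Moreover, a fixed customer
belongs to a single chain of bins, so failures need not be summed over a tree.

Our main contribution is the resulting proof of the upper bound
(Theorem~\ref{thm:upper}), which is about a page long and uses fewer hypotheses.
We also give a short proof of the lower bound (Theorem~\ref{thm:lower}). The only
outside tools are the inequalities of Hoeffding and Pinsker and the chain rule
for the Kullback--Leibler (KL) divergence. As a by-product, ABE with retuned
parameters matches the lower bound up to a constant
(Corollary~\ref{cor:nolog}).

\subsection{Literature Review}
The closest work is \citet{CG}. The model, the algorithm, the hard instances and
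the two rates are theirs. We also keep three ideas from their upper bound:
attributing a failure to a split at which the target leaves the interval,
comparing two sample means there, and counting customers level by level.
Binning for bandits with covariates is studied by \citet{RZ}, and adaptive
binning by \citet{PR}.

For pricing without covariates, \citet{KL} obtain regret $O(\sqrt{T\log T})$
by running an upper-confidence-bound policy on a price grid and using the
quadratic behavior of revenue near its maximum. \citet{WDY} shrink a price
interval and show that it is likely to retain the optimal price. In effect, our
proof reduces ABE to an analysis of this kind for each customer. The
level-dependent confidence in Corollary~\ref{cor:nolog} is a known device for
saving logarithms; see \citet{AO}.

With covariates, one can instead run a separate learner in each cell of a fixed
partition. \citet{CMW} do so with a quadrisection search, in a study of privacy.
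They reach the exponent $(2+d)/(4+d)$ up to logarithmic factors, assuming that
the averaged revenues are strongly concave. Under different assumptions,
\citet{LCH} and \citet{ALPT} obtain the exponent $(1+d)/(2+d)$ for concave
rewards that are Lipschitz in the covariate. These results concern other
policies and do not bound the regret of ABE.

Our lower bound combines two classical ideas. One is Assouad's averaging over a
hypercube of instances \citep[Chapter~2]{Tsy}. The other is to bound the KL
divergence by the regret when an optimal price is uninformative, as in
\citet{BR}. Both are used by \citet{CG}; we shorten the passage from them to the
theorem.

\section{Problem Formulation}
In period $t=1,\dots,T$, the firm observes a covariate $X_t\in[0,1)^d$ and
quotes a price $p_t\in[0,1]$. The customer buys with probability
$\lambda(X_t,p_t)$, where the measurable function $\lambda$ is unknown. The
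revenue is $p_t$ if there is a sale and zero otherwise, so its conditional mean
is $f(X_t,p_t)$ with $f(x,p)=p\lambda(x,p)$. A policy $\pi$ sets
$p_t=\pi_t(H_{t-1},X_t)$. Here the history $H_{t-1}$ lists the earlier
covariates, prices and purchase decisions, and the random seed of the policy if
it has one.

\subsection{Regret}
Let $p^*(x)$ maximize $f(x,\cdot)$. The loss from quoting $p$ to customer $x$
and the regret of $\pi$ are
\[
 \ell(x,p)=f(x,p^*(x))-f(x,p)\in[0,1],\qquad
 R_\pi(T)=\sum_{t=1}^T\E[\ell(X_t,p_t)].
\]

\subsection{Assumptions}
\citet{CG} make the following three assumptions, with positive constants
$M_1,\dots,M_4$.

\begin{assumption}\label{a:iid}
Each $X_t$ is independent of $H_{t-1}$ and has the same law $\mu$. Conditional
on $(X_t,p_t)$, the purchase decision is independent of the past.
\end{assumption}

\begin{assumption}\label{a:lip}
$|f(x,p)-f(y,q)|\le M_1(\|x-y\|_2+|p-q|)$ for all $x,y,p,q$.
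\end{assumption}

\begin{assumption}\label{a:bins}
For every hyper-rectangle $B\subset[0,1)^d$, singletons included, the function
$f_B(p)=\E[f(X,p)\mid X\in B]$ has a unique maximizer $p^*(B)$, and
\begin{enumerate}
\item $M_2(p-p^*(B))^2\le f_B(p^*(B))-f_B(p)\le M_3(p-p^*(B))^2$ for all $p$;
\item $\inf_{x\in B}p^*(x)\le p^*(B)\le\sup_{x\in B}p^*(x)$;
\item $\sup_{x\in B}p^*(x)-\inf_{x\in B}p^*(x)\le M_4\operatorname{diam}(B)$.
\end{enumerate}
\end{assumption}

For the upper bound we replace the last two by a weaker condition, which
mentions neither $\mu$ nor bins.

\begin{assumption}\label{a:point}
For all $x,y,p$,
\[
 M_2(p-p^*(x))^2\le\ell(x,p)\le M_3(p-p^*(x))^2,\qquad
 |p^*(x)-p^*(y)|\le M_4\|x-y\|_2.
\]
\end{assumption}

Assumption~\ref{a:bins} implies Assumption~\ref{a:point}: apply part one to
$\{x\}$, and part three to the hyper-rectangle with opposite corners $x$ and
$y$. Note that $M_2\le M_3$.

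\section{The ABE Algorithm}
\subsection{Preliminary Concepts}
A \emph{bin of level $k$} is one of the $2^{dk}$ half-open dyadic cubes of side
$2^{-k}$ in $[0,1)^d$. To \emph{split} a bin is to replace it by its $2^d$
children, the bins of the next level inside it. The algorithm maintains a
partition into bins, and each bin $B$ receives a price interval $I_B$ when it is
created. At the start there is a single bin, of level $0$, with interval
$[0,1]$.

\subsection{Description of the Algorithm}
The parameters are a depth $K$, a grid size $N$, widths $\Delta_k$ and sample
sizes $n_k$. A customer is served by the bin $B$ of the current partition that
contains her covariate. Let $k$ be its level.
\begin{enumerate}
\item If $k<K$, the \emph{grid} of $B$ consists of $N$ equally spaced prices in
$I_B$, endpoints included. The first $n_k-1$ customers served by $B$ are quoted
these prices in a fixed cyclic order.
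\item If $k<K$, the $n_k$th customer served by $B$ triggers a split. The
algorithm selects a grid price $\hat p_B$ with the highest average revenue in
$B$, an unused price having average zero. Each child receives the interval
\[
 [\hat p_B-\Delta_{k+1}/2,\ \hat p_B+\Delta_{k+1}/2]\cap[0,1].
\]
\item If $k=K$, every customer is quoted the midpoint of $I_B$.
\end{enumerate}
This is Algorithm~1 of \citet{CG}. Their pseudocode does not specify a price for
the customer who triggers a split, and we allow any price.

\subsection{Choice of Parameters}
We write the parameters in terms of numbers $L$ and $\gamma_0,\dots,\gamma_{K-1}$:
\begin{equation}\label{eq:param}
 K=\Big\lfloor\frac{\log_2T}{d+4}\Big\rfloor,\quad
 N=\lceil L\rceil,\quad
 \Delta_k=L2^{-k},\quad
 n_k=\Big\lceil\frac{2^{4k+15}\gamma_k}{M_2^2L^3}\Big\rceil .
\end{equation}
The choice of \citet[Section~3.4]{CG} is exactly
\begin{equation}\label{eq:orig}
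 L=\log T,\qquad \gamma_k=\log\big(TL\,2^{-(d+2)k}\big).
\end{equation}
Two constants appear in the analysis:
\[
 \rho=1+M_4\sqrt d,\qquad L_0=16\rho\sqrt{M_3/M_2}\ \ge 16.
\]

\section{Regret Analysis: Upper Bound}\label{sec:upper}
Since Assumption~\ref{a:bins} implies Assumption~\ref{a:point}, the next result
contains Theorem~1 of \citet{CG}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:iid} and~\ref{a:point}, ABE with the parameters
\eqref{eq:param}--\eqref{eq:orig} satisfies
\[
 R_{\mathrm{ABE}}(T)\le C\log(T)^2\,T^{\frac{2+d}{4+d}}\qquad\text{for all }T\ge2,
\]
where $C$ depends only on $d,M_2,M_3,M_4$.
\end{theorem}

The full proof is in Appendix~\ref{app:upper}. It involves one kind of event.
Let $B_k(x)$ be the bin of level $k$ that contains $x$, and let $I_k(x)$ be its
interval once the bin has been created.

\begin{definition}
A covariate $x$ is \emph{lost at level $k$} if $B_k(x)$ is split and
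$p^*(x)\in I_k(x)\setminus I_{k+1}(x)$.
\end{definition}

To lose $x$, the bin must select a grid price far from $p^*(x)$ although one
close to $p^*(x)$ is available. The close price is better for every customer in
the bin, by a margin of order $\Delta_k^2$, so this is unlikely. A customer who
is served at level $k$ and has not been lost costs at most $M_3\Delta_k^2$,
unless she triggers a split. Adding these costs gives the theorem.

The same argument removes the logarithms if the firm uses $M_3$ and $M_4$ in
addition to $M_2$. All three are known to the firm in the model of \citet{CG}.

\begin{corollary}\label{cor:nolog}
Under Assumptions~\ref{a:iid} and~\ref{a:point}, ABE with $L=L_0$ and
$\gamma_k=2(K-k)$ in \eqref{eq:param} has regret at most $C'T^{(2+d)/(4+d)}$ for
all $T\ge1$, where $C'$ depends only on $d,M_2,M_3,M_4$.
\end{corollary}

\section{Regret Analysis: Lower Bound}\label{sec:lower}
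We use the instances of \citet[Section~5]{CG}. Let $\mu$ be uniform, let
$M=\lceil T^{1/(d+4)}\rceil$, and divide $[0,1)^d$ into half-open cubes
$Q_1,\dots,Q_{M^d}$ of side $1/M$. For $w\in\{0,1\}^{M^d}$ and $x\in Q_j$, put
\[
 h_w(x)=w_j\operatorname{dist}(x,\partial Q_j),\qquad
 \lambda_w(x,p)=\frac13+\frac{1+h_w(x)}2\Big(\frac23-p\Big).
\]
Then $0\le h_w\le1/(2M)\le1/2$ and $1/12\le\lambda_w\le5/6$. Let $\mathcal C$ be
the family of revenue functions $f_w=p\lambda_w$. Writing $h=h_w(x)$ and
completing the square, we get
\begin{equation}\label{eq:loss}
 p^*(x)=\frac23-a(h),\quad
 \ell(x,p)=\frac{1+h}2\Big(\frac23-p-a(h)\Big)^2,\quad
 a(h)=\frac{h}{3(1+h)}.
\end{equation}
Proposition~\ref{prop:class} in the appendix checks that $\mathcal C$ satisfies
Assumptions~\ref{a:lip} and~\ref{a:bins}. The next result is Theorem~2 of
\citet{CG}, with an explicit constant.

\begin{theorem}\label{thm:lower}
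For every $T\ge1$ and every policy $\pi$,
\[
 \max_{f\in\mathcal C}R_\pi(T)\ge\frac{1}{81\cdot2^{d+8}}\,T^{\frac{2+d}{4+d}}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, compares two instances that differ in
one cube. No price is good for both, so their losses have a large sum along
every history. A policy can escape only by making the two laws of the history
far apart, and it pays for that distance in regret. Adding the two losses
directly replaces the threshold, the classification rule and the two separate
regret bounds of the original proof.

Together with Corollary~\ref{cor:nolog}, the theorem shows that the minimax
regret has exact order $T^{(2+d)/(4+d)}$ for uniform covariates whenever the
constants $M_i$ admit $\mathcal C$.

\section{Future Research}
The original tuning uses only $M_2$ and loses a logarithmic factor in the bound,
while Corollary~\ref{cor:nolog} uses $M_2$, $M_3$ and $M_4$. It would be useful
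to have a version of ABE that attains the exact rate without these constants.
Another question concerns covariates that are not i.i.d. The comparison of
prices in our proof holds for each customer separately. However, ABE tests
different prices on different customers, and we rely on these customers having a
common law. Randomizing the order of the grid prices may be a way to relax this
requirement.

\begin{thebibliography}{99}
\bibitem[Akhavan et~al.(2024)]{ALPT}
Akhavan, A., K.~Lounici, M.~Pontil, and A.~B. Tsybakov (2024).
A conversion theorem and minimax optimality for continuum contextual bandits.
arXiv:2406.05714.

\bibitem[Auer and Ortner(2010)]{AO}
Auer, P. and R.~Ortner (2010).
UCB revisited: Improved regret bounds for the stochastic multi-armed bandit
problem. \emph{Periodica Mathematica Hungarica} 61, 55--65.

\bibitem[Broder and Rusmevichientong(2012)]{BR}
Broder, J. and P.~Rusmevichientong (2012).
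Dynamic pricing under a general parametric choice model.
\emph{Operations Research} 60(4), 965--980.

\bibitem[Chen and Gallego(2021)]{CG}
Chen, N. and G.~Gallego (2021).
Nonparametric pricing analytics with customer covariates.
\emph{Operations Research} 69(3), 974--984.
Our numbering and comparisons refer to arXiv:1805.01136, first posted in 2018.

\bibitem[Chen et~al.(2021)]{CMW}
Chen, X., S.~Miao, and Y.~Wang (2021).
Differential privacy in personalized pricing with nonparametric demand models.
arXiv:2109.04615.

\bibitem[Hoeffding(1963)]{Hoe}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58(301), 13--30.

\bibitem[Kleinberg and Leighton(2003)]{KL}
Kleinberg, R. and T.~Leighton (2003).
The value of knowing a demand curve: Bounds on regret for online posted-price
auctions. In \emph{Proceedings of the 44th IEEE Symposium on Foundations of
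Computer Science}, 594--605.

\bibitem[Li et~al.(2019)]{LCH}
Li, W., N.~Chen, and L.~J. Hong (2019).
A dimension-free algorithm for contextual continuum-armed bandits.
arXiv:1907.06550.

\bibitem[Perchet and Rigollet(2013)]{PR}
Perchet, V. and P.~Rigollet (2013).
The multi-armed bandit problem with covariates.
\emph{The Annals of Statistics} 41(2), 693--721.

\bibitem[Rigollet and Zeevi(2010)]{RZ}
Rigollet, P. and A.~Zeevi (2010).
Nonparametric bandits with covariates.
In \emph{Conference on Learning Theory}, 54--66.

\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A.~B. (2009).
\emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Wang et~al.(2014)]{WDY}
Wang, Z., S.~Deng, and Y.~Ye (2014).
Close the gaps: A learning-while-doing algorithm for single-product revenue
management problems. \emph{Operations Research} 62(2), 318--331.
\end{thebibliography}

\appendix
\section{Table of Notations}
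\begin{center}
\begin{tabular}{cl}
\toprule
$\ell(x,p)$ & Expected revenue forgone by quoting $p$ to customer $x$\\
$B_k(x),\ I_k(x)$ & The level-$k$ bin containing $x$, and its price interval\\
$\Delta_k$ & $L2^{-k}$, a bound on the length of a level-$k$ interval\\
$\rho,\ L_0$ & $1+M_4\sqrt d$ and $16\rho\sqrt{M_3/M_2}$\\
$\KL(P,P')$ & The KL divergence $\int\log(dP/dP')\,dP$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\subsection{Upper Bound in Section~\ref{sec:upper}}\label{app:upper}
By Theorem~2 of \citet{Hoe}, a sum of independent variables with ranges of
lengths $c_i$ exceeds its mean by at least $g>0$ with probability at most
$\exp(-2g^2/\sum_i c_i^2)$. Let $U$ and $V$ be the averages of two disjoint
groups of independent $[0,1]$-valued variables, each of size at least $m$. For
$U-V$ we have $\sum_i c_i^2\le2/m$, so
\begin{equation}\label{eq:hoeff}
 \E V-\E U\ge g\quad\Longrightarrow\quad\PR(U\ge V)\le e^{-mg^2}.
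\end{equation}

\begin{lemma}\label{lem:lost}
Let Assumptions~\ref{a:iid} and~\ref{a:point} hold, and let $k<K$, $L\ge L_0$
and $\gamma_k\ge1$. Every fixed $x$ is lost at level $k$ with probability at
most $2Le^{-\gamma_k}$.
\end{lemma}

\begin{proof}
Let the algorithm continue forever with the same parameters, which only enlarges
the event. Put $B=B_k(x)$ and condition on the history up to the creation of
$B$. This fixes the grid. We may assume that $B$ is created, that $\mu(B)>0$ and
that $p^*(x)\in I_B$, since otherwise $x$ is almost surely not lost at level $k$.

The grid spacing is at most $\Delta_k/(N-1)\le2\cdot2^{-k}$, so some grid price
$q$ is within $2^{-k}$ of $p^*(x)$. To lose $x$, the algorithm must select a
grid price $p$ with $|p-p^*(x)|>\Delta_{k+1}/2=\Delta_k/4$. There are at most
$N\le2L$ such prices. It suffices to fix one and show that it is selected with
probability at most $e^{-\gamma_k}$.

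For every $y\in B$ we have $|p^*(y)-p^*(x)|\le M_4\sqrt d\,2^{-k}$. Since
$L\ge L_0$, it follows that
\[
 |q-p^*(y)|\le\rho2^{-k}\le\sqrt{\frac{M_2}{M_3}}\,\frac{\Delta_k}{16},\qquad
 |p-p^*(y)|\ge\frac{\Delta_k}4-\rho2^{-k}\ge\frac{3\Delta_k}{16}.
\]
Assumption~\ref{a:point} now gives, for every $y\in B$,
\begin{equation}\label{eq:dominate}
 f(y,q)-f(y,p)=\ell(y,p)-\ell(y,q)\ge\frac{9-1}{256}M_2\Delta_k^2=:g.
\end{equation}
In particular $g\le1$. By \eqref{eq:param}, $n_k=\lceil32L\gamma_k/g^2\rceil$.
Hence the number of times each grid price is tried is at least
\[
 \Big\lfloor\frac{n_k-1}{N}\Big\rfloor\ge\frac{n_k}N-1
 \ge\frac{16\gamma_k}{g^2}-1\ge\frac{\gamma_k}{g^2}.
\]
The successive customers served by $B$ are i.i.d.\ with law $\mu(\cdot\mid B)$,
and the order of prices is fixed, so their revenues are independent. By
\eqref{eq:dominate}, the mean revenue at $q$ exceeds that at $p$ by at least
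$g$. By \eqref{eq:hoeff}, the sample average at $p$ reaches the one at $q$ with
probability at most $e^{-\gamma_k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $R_{\mathrm{ABE}}(T)\le T$ covers $2\le T<e^{L_0}$, so let
$L=\log T\ge L_0$. Then $1\le\log L\le\gamma_k\le2L$ for $k<K$, because
$2^{(d+2)k}\le T$. Suppose that customer $t$ is served at level $k$. There are
three cases.
\begin{enumerate}
\item[(i)] She triggers a split. The loss is at most $1$, and this happens at
most $2^{dk}$ times at each level $k<K$.
\item[(ii)] She does not, and $p^*(X_t)\in I_k(X_t)$. The price $p_t$ lies in
the same interval, so the loss is at most $M_3\Delta_k^2$. This happens at most
$2^{dk}(n_k-1)$ times at level $k<K$, and at most $T$ times at level $K$.
\item[(iii)] She does not, and $p^*(X_t)\notin I_k(X_t)$. The loss is at most
$1$. Since $I_0(X_t)=[0,1]$, the covariate $X_t$ was lost at some level $j<k$
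before period $t$. The set of covariates lost at level $j$ before period $t$ is
determined by $H_{t-1}$, which is independent of $X_t$. By Lemma~\ref{lem:lost},
this set contains $X_t$ with probability at most $2Le^{-\gamma_j}$.
\end{enumerate}
Adding the three cases,
\begin{equation}\label{eq:master}
 R_{\mathrm{ABE}}(T)\le M_3T\Delta_K^2+\sum_{k<K}
 \Big[2^{dk}+2^{dk}(n_k-1)M_3\Delta_k^2+2LTe^{-\gamma_k}\Big].
\end{equation}
By \eqref{eq:param}, $(n_k-1)\Delta_k^2\le2^{15}4^k\gamma_k/(M_2^2L)$. By
\eqref{eq:orig}, $LTe^{-\gamma_k}=2^{(d+2)k}$. So the bracket is at most
$(3+2^{16}M_3/M_2^2)\,2^{(d+2)k}$. The definition of $K$ gives
\begin{equation}\label{eq:K}
 \sum_{k<K}2^{(d+2)k}\le2^{(d+2)K}\le T^{\frac{2+d}{4+d}},\qquad
 T4^{-K}\le4T^{\frac{2+d}{4+d}}.
\end{equation}
Therefore
\[
 R_{\mathrm{ABE}}(T)\le\Big(4M_3\log(T)^2+3+\frac{2^{16}M_3}{M_2^2}\Big)
 T^{\frac{2+d}{4+d}}.\qedhere
\]
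\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nolog}]
Lemma~\ref{lem:lost} applies again, and we only sharpen case (iii). Consecutive
intervals among $I_j(X_t),\dots,I_k(X_t)$ intersect, since both contain the price
selected at the split between them. The first interval contains $p^*(X_t)$ and
the last contains $p_t$. Hence
$|p_t-p^*(X_t)|\le\Delta_j+\dots+\Delta_k\le2\Delta_j$, and the loss is at most
$4M_3\Delta_j^2$. So \eqref{eq:master} holds with the last term of the bracket
multiplied by $4M_3\Delta_k^2$. With $L=L_0$, $i=K-k$ and $\gamma_k=2i$, the
bracket is then at most a constant times
\[
 2^{(d+2)K}\,i\,2^{-(d+2)i}+T4^{-K}(4/e^2)^i.
\]
Both $i\,2^{-(d+2)i}$ and $(4/e^2)^i$ are summable over $i\ge1$, and
\eqref{eq:K} completes the proof.
\end{proof}

\subsection{Lower Bound in Section~\ref{sec:lower}}\label{app:lower}

\begin{proposition}\label{prop:class}
Every $f_w$ satisfies Assumptions~\ref{a:lip} and~\ref{a:bins} with $M_1=1$,
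$M_2=1/2$, $M_3=3/4$ and $M_4=1/3$.
\end{proposition}

\begin{proof}
The function $h_w$ is the distance to the complement of
$\bigcup_{j:w_j=1}\operatorname{int}Q_j$, so it is $1$-Lipschitz. We have
$f_w=(2+h)p/3-(1+h)p^2/2$ with $h=h_w(x)\in[0,1/2]$. The partial derivatives in
$h$ and $p$ are at most $1$ in absolute value, which gives
Assumption~\ref{a:lip}. The expression is affine in $h$, so $f_B$ has the same
form with $h$ replaced by its mean over $B$. Thus \eqref{eq:loss} gives part one
of Assumption~\ref{a:bins}. Parts two and three hold because $a$ is increasing
and $\frac13$-Lipschitz.
\end{proof}

We use Pinsker's inequality \citep[Lemma~2.5]{Tsy} in the form
\[
 \int\min(dP,dP')\ge1-\sqrt{\KL(P,P')/2}.
\]
We also use the chain rule, by which the divergence between two laws of a
sequence is the sum of the expected conditional divergences of its terms.
Finally, $\log z\le z-1$ shows that Bernoulli laws with means $s$ and $s'$ have
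divergence at most $(s-s')^2/(s'(1-s'))$. This is at most $16(s-s')^2$ when
$s'\in[1/12,5/6]$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $j$ and all coordinates of $w$ except $w_j$. For $w_j=i\in\{0,1\}$, let
$P_i$ be the law of $H_T$, with expectation $\E_i$, and let $\ell_i$ be the loss.
Let $r_i$ be the part of the regret due to customers in $Q_j$. Since $X_t$ is
uniform and independent of $H_{t-1}$,
\[
 r_i=\E_i\Phi_i,\qquad\text{where}\quad
 \Phi_i=\sum_{t=1}^T\int_{Q_j}\ell_i\big(x,\pi_t(H_{t-1},x)\big)\,dx\ge0.
\]

The two demand functions agree outside $Q_j$ and differ by at most
$|2/3-p|/(4M)$ inside it. On $Q_j$ we have $\ell_0(x,p)=(2/3-p)^2/2$. Only the
purchase decisions contribute to the chain rule, so
\begin{equation}\label{eq:kl}
 \KL(P_0,P_1)\le\frac1{M^2}\sum_{t=1}^T
 \E_0\big[(2/3-p_t)^2\,\mathbb I_{\{X_t\in Q_j\}}\big]=\frac{2r_0}{M^2}.
\end{equation}

On the cube of side $1/(2M)$ concentric with $Q_j$, the distance $h$ to
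$\partial Q_j$ lies in $[1/(4M),1/2]$, so $a(h)\ge1/(18M)$. For such $x$ and any
price $p=2/3-u$, \eqref{eq:loss} gives
\[
 \ell_0(x,p)+\ell_1(x,p)\ge\frac{u^2+(u-a(h))^2}{2}\ge\frac{a(h)^2}4
 \ge\frac1{(36M)^2}.
\]
Hence $\Phi_0+\Phi_1\ge b:=T(2M)^{-d}(36M)^{-2}$ for every history. By Pinsker's
inequality and \eqref{eq:kl},
\[
 r_0+r_1\ge\int(\Phi_0+\Phi_1)\min(dP_0,dP_1)\ge b\Big(1-\frac{\sqrt{r_0}}M\Big).
\]
If $r_0\le M^2/4$, this yields $r_0+r_1\ge b/2$. Otherwise $r_0>M^2/4\ge b/2$,
because $T\le M^{d+4}$. In both cases $(r_0+r_1)/2\ge b/4$.

Averaged over all $w$, each of the $M^d$ cubes therefore contributes at least
$b/4$ to the regret. Since $M\le2T^{1/(d+4)}$,
\[
 \max_{f\in\mathcal C}R_\pi(T)\ge\frac{M^db}4
 =\frac{T}{2^{d+2}\,36^2M^2}
 \ge\frac{T^{\frac{2+d}{4+d}}}{81\cdot2^{d+8}}.\qedhere
\]
\end{proof}

\end{document}
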